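\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\vQ}{v_{\mathrm{QPS}}}
\newcommand{\vDC}{v_{\mathrm{DC}}}
\newcommand{\vDNN}{v_{\mathrm{DNN}}}
\newcommand{\vs}{v^{*}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\err}{err}

\title{The Unrestricted D.C. Bound Is Local and Can Exceed\\
the Reciprocal of the Lov\'asz Theta Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the standard quadratic formulation of the stability number,
Anstreicher and Burer proved that the best difference-of-convex (D.C.)
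bound is at most the reciprocal of Schrijver's theta number. Ao and Xia
proved the same for the Lov\'asz theta number. Both results concern
decompositions into convex quadratics. We show that both fail, by a factor
polynomial in the number of vertices, once arbitrary convex components are
admitted. The proof rests on two structure theorems for this unrestricted
bound. First, it is bounded below on a class of graphs if and only if the
class omits some half graph. Second, above any fixed level, it is
determined to any fixed accuracy by the induced subgraphs of bounded order.
\end{abstract}

\section{Introduction}\label{sec:intro}

A symmetric matrix $Q\in\R^{n\times n}$ defines the standard quadratic
program
\[
  \vQ(Q)=\min\{x^TQx:x\in\Delta\},\qquad
  \Delta:=\{x\in\R^n:x\geq0,\ e^Tx=1\},
\]
with $e$ the all-ones vector. Our main concern is the case $Q=I+A$, where
$A$ is the adjacency matrix of a simple graph $G=(V,\mathcal E)$ on $n\geq1$
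vertices. By the theorem of Motzkin and Straus~\cite{ms}, the optimal value
is then $1/\alpha(G)$, the reciprocal of the stability number.

\medskip\noindent\textbf{Some notation.}
We write $B[x]=x^TBx$, $B\bullet X=\tr(BX)$, $E=ee^T$, $t_+=\max\{t,0\}$ and
$x(P)=\sum_{i\in P}x_i$. The vertices of $\Delta$ are $e_1,\dots,e_n$.
Unmarked norms are Euclidean for vectors and spectral for matrices.
Logarithms are natural, and $0\log0=0$. The subgraph induced by a nonempty
set $S$ is $G[S]$. Expectation is denoted by $\Ex$.

\medskip
The theta number of Lov\'asz~\cite{lovasz} is
\begin{equation}\label{eq:theta}
  \vartheta(G)=\max\{E\bullet X:\ \tr X=1,\ X\succeq0,\
  X_{ij}=0\text{ for }\{i,j\}\in\mathcal E\}.
\end{equation}
Schrijver's number $\vartheta'(G)$~\cite{schrijver} has the further
constraint $X\geq0$, and $\alpha\leq\vartheta'\leq\vartheta$. The doubly
nonnegative relaxation
\[
  \vDNN(Q)=\min\{Q\bullet X:E\bullet X=1,\ X\succeq0,\ X\geq0\}
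\]
satisfies $\vDNN(I+A)=1/\vartheta'(G)$~\cite{dkp}.

A D.C. bound is obtained by writing $Q[x]=g(x)-h(x)$ with $g,h$ convex on
$\Delta$. One minimizes $g$, which is a convex program, and maximizes $h$
by inspecting the vertices. Bomze~\cite{bomze} used positive semidefinite
quadratic forms for $g$ and $h$. Anstreicher and Burer~\cite{ab} identified
the best bound of this kind as
\begin{equation}\label{eq:dc}
  \vDC(Q)=\min\{Q\bullet X:\ E\bullet X=1,\ Xe\geq0,\
  0\preceq X\preceq\Diag(Xe)\},
\end{equation}
and proved that $\vDC(Q)\leq\vDNN(Q)$. They asked whether
$\vDC(G):=\vDC(I+A)$ is always at most $1/\vartheta(G)$. Ao and
Xia~\cite{ax} have shown that it is, and that the inequality is strict if
$\vartheta(G)>\alpha(G)$. Thus
\begin{equation}\label{eq:chain}
  \vDC(G)\leq\frac1{\vartheta(G)}\leq\frac1{\vartheta'(G)}
  \leq\frac1{\alpha(G)}.
\end{equation}
Other bounds that split the objective into two quadratics are compared
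in~\cite{blt}.

The D.C. principle itself does not require quadratic components. Its full
strength is measured by the \emph{unrestricted D.C. bound}
\[
  \vs(Q):=\sup\Bigl\{\inf_\Delta g-\max_\Delta h:\
  g,h:\Delta\to\R\text{ convex},\ g-h=Q[\cdot]\Bigr\},
  \qquad \vs(G):=\vs(I+A).
\]
Clearly $\vDC\leq\vs\leq\vQ$. The question is whether \eqref{eq:chain}
expresses a limitation of D.C. bounds or only of quadratic ones.

The closest work on general decompositions of quadratic forms is that of
Kalton, Konyagin and Vesel\'y~\cite{kkv}. They proved that a continuous
quadratic form on a Banach space is a difference of continuous convex
functions exactly when its operator has the unconditional martingale
difference (UMD) property, and that such a form need not be a difference of
nonnegative continuous quadratic forms. UMD constants of particular matrices were
estimated by Wenzel~\cite{wenzel} and by Lorist and van
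Neerven~\cite{lvn}. In optimization, Ahmadi and Hall~\cite{ah} search over
polynomial decompositions, and Pirani~\cite{pirani} shows that a quadratic
component is optimal for certain cutting-plane criteria. We know of no
earlier comparison of $\vs$ with the theta numbers.

In this paper, we show that the dominance in \eqref{eq:chain} does not
extend to $\vs$. For every large $n$ there is a graph on $n$ vertices with
\begin{equation}\label{eq:intro-sep}
  \vs(G)\geq\frac1{250},\qquad
  \frac1{\vartheta(G)}\leq\frac1{\vartheta'(G)}=O(n^{-1/200})
\end{equation}
(Theorem~\ref{thm:separation}). The reason is that $\vs$ is local. Put
\[
  \vs_N(G):=\min\{\vs(G[S]):1\leq|S|\leq N\}.
\]
For all $b\in\R$ and $\varepsilon>0$ there is an $N$ such that, for every
graph $G$ of any order,
\begin{equation}\label{eq:intro-local}
  \vs_N(G)\geq b\quad\Longrightarrow\quad
  \vs_N(G)-\varepsilon\leq\vs(G)\leq\vs_N(G)
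\end{equation}
(Theorem~\ref{thm:local}). In other words, good decompositions on the
low-dimensional faces of $\Delta$, chosen with no compatibility between
them, guarantee an almost equally good decomposition on all of $\Delta$.

Locality in turn depends on the dimension-free estimate
\begin{equation}\label{eq:intro-ldim}
  \vs(G)\geq1-100\,\ell(G),
\end{equation}
where $\ell(G)$ is the Littlestone dimension of $I+A$
(Theorem~\ref{thm:ldim}). The linear dependence on $\ell(G)$ is best
possible. It follows that large half graphs are the only obstruction to a
bounded D.C. error (Theorem~\ref{thm:dichotomy}). This is false for
quadratic decompositions.

Finally, for a rescaled objective the separation is typical and much
larger. A D.C. bound then gives $\alpha(G)=O(\log^2n)$ for almost all
graphs, whereas $\vartheta'(G)=\Omega(\sqrt n)$
(Theorem~\ref{thm:random}).

\section{Decompositions and martingales}\label{sec:mart}

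We begin with a dual description of $\vs(G)$. It is a one-sided version,
on the simplex, of the martingale construction in~\cite[Lemma~2.4]{kkv}.
From now on $Q=I+A$ and $f(x)=Q[x]$. Thus $0\leq f\leq1$ on $\Delta$ and
$f(e_i)=1$.

A \emph{binary martingale} is a martingale $X_0,\dots,X_T$ in $\Delta$ whose
filtration starts with the trivial algebra and splits each atom into at
most two atoms at each step. We write $d_t=X_t-X_{t-1}$ and call
\[
  \Ex\sum_{t=1}^TQ[d_t]_+
\]
the \emph{gain} of $X$. Paths of different lengths are padded with zero
steps.

Given the past, $d_t$ lies on a fixed line through the origin. Hence
$B[d_t]$ has a fixed sign for any symmetric $B$, and its conditional mean
equals that of $B[X_t]-B[X_{t-1}]$. If $\varphi$ and $\varphi-B[\cdot]$ are
both convex on a convex set containing the values of $X$, Jensen's
inequality therefore gives
\begin{equation}\label{eq:jensen}
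  \Ex\sum_tB[d_t]_+\leq\Ex\varphi(X_T)-\varphi(X_0).
\end{equation}

We shall modify martingales in two ways. A step from $x$ to $\{y,z\}$ may
be \emph{subdivided}, that is, replaced by several steps within the segment
$[y,z]$ that end in $\{y,z\}$. By orthogonality of increments, the gain is
unchanged. A martingale may also be \emph{prolonged} until it ends at
vertices of $\Delta$, which does not decrease the gain.

\begin{lemma}\label{lem:dual}
Let $W(x)$ be the supremum of the gains of binary martingales with $X_0=x$,
and let $U(G)=\sup_\Delta W$. Then $W$ and $W+f$ are concave, and
\[
  \vs(G)=1-U(G).
\]
The restriction of $W$ to the face indexed by $S$ is the function $W$ of
$G[S]$. In particular, $\vs(G)\leq\vs(G[S])$.
\end{lemma}

\begin{proof}
Taking $\varphi(x)=n\|x\|^2$ in \eqref{eq:jensen} shows that $W$ is
bounded. Let $x=sy+(1-s)z$ with $0<s<1$. A step from $x$ to $\{y,z\}$ can be
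followed by arbitrary martingales from $y$ and $z$, so
\[
  W(x)\geq sW(y)+(1-s)W(z)+s(1-s)\,Q[y-z]_+ .
\]
Since $f(x)=sf(y)+(1-s)f(z)-s(1-s)Q[y-z]$, both $W$ and $W+f$ are concave.
A martingale that starts in a face stays in it. This proves the assertion
about faces and shows that $W(e_i)=0$.

The convex functions $g=-W$ and $h=-W-f$ now satisfy $g-h=f$ and
$\inf g-\max h=1-U(G)$. Conversely, any decomposition $f=g-h$ has
$\max g=1+\max h$, because both maxima are attained at vertices. Then
\eqref{eq:jensen} with $\varphi=g$ gives $U(G)\leq1+\max h-\inf g$.
\end{proof}

\section{Boundedness and half graphs}\label{sec:bounded}

We first construct convex functions by minimizing, over nested partitions
of $V$, an entropy penalized by the Littlestone dimension of the parts.
Lemma~\ref{lem:potential} shows that these functions control the curvature
of $f$ up to a block matrix. We then deduce \eqref{eq:intro-ldim} and prove
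a converse.

For $P\subseteq V$ and $i\in V$, row $i$ of $Q$ divides $P$ into two
\emph{sides}, $\{j\in P:Q_{ij}=0\}$ and $\{j\in P:Q_{ij}=1\}$. The
Littlestone dimension~\cite{littlestone} is defined recursively. We set
$\ell(\emptyset)=-1$, and $\ell(P)\geq0$ for nonempty $P$. For $r\geq0$, we
have $\ell(P)\geq r+1$ if and only if some row divides $P$ into two sides of
dimension at least $r$. This function is monotone under inclusion, and
$\ell(P)\leq\log_2|P|$ for nonempty $P$. Put $\ell(G)=\ell(V)$.

For every nonempty $P$ and every row $i$, at least one side has dimension
less than $\ell(P)$. Fix such a side, possibly empty, and call it $P^i$.
For a partition $\cP$ of $V$, define
\[
  \err(\cP,x)=\sum_{P\in\cP}\max_{i\in V}x(P^i),\qquad x\in\Delta.
\]
This is a continuous convex function of $x$ with values in $[0,1]$. The
drop of dimension on one side is the idea behind Littlestone's learning
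algorithm and the stable regularity lemma of Malliaris and
Shelah~\cite{malliaris}; see also~\cite{cj}. For entropy as a potential in
regularity arguments, see~\cite{tao}.

\begin{lemma}\label{lem:block}
For every partition $\cP$ there is a symmetric matrix $Q^{\cP}$ with entries
in $[0,1]$, constant on each block $P\times P'$ of $\cP$, such that
\[
  \sum_{i,j}x_ix_j\bigl(Q_{ij}-Q^{\cP}_{ij}\bigr)^2\leq4\err(\cP,x)
  \qquad\text{for all }x\in\Delta.
\]
\end{lemma}

\begin{proof}
Let $\mu_P$ minimize $\max_i\mu(P^i)$ over probability vectors $\mu$
supported on $P$. Let $Q^{\cP}$ equal $\mu_P^TQ\mu_{P'}$ on $P\times P'$.

Draw $j$ from $x$, and then draw $j'$ from $\mu_P$, where $P$ is the part
containing $j$. For a fixed row $a$, the event $Q_{aj}\neq Q_{aj'}$ forces
$j$ or $j'$ to lie in $P^a$. By the choice of $\mu_P$, its probability is at
most
\[
  \sum_Px(P^a)+\sum_Px(P)\mu_P(P^a)\leq2\err(\cP,x).
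\]
Let $(i,i')$ be an independent copy of $(j,j')$. Changing one index at a
time and using the symmetry of $Q$, we get
$\Ex(Q_{ij}-Q_{i'j'})^2\leq4\err(\cP,x)$. Since
$Q^{\cP}_{ij}=\Ex[Q_{i'j'}\mid i,j]$, Jensen's inequality completes the
proof.
\end{proof}

Fix $\eta\in(0,1]$ and set
\[
  \eta_k=4^{-k}\eta,\qquad \lambda_k=3+2\log(1/\eta_k),\qquad
  \Lambda=\sum_{k\geq0}2^{-k}\lambda_k=6+4\log(4/\eta).
\]
A \emph{chain} is an infinite sequence $\cC=(\cP_0,\cP_1,\dots)$ of
partitions of $V$, each equal to or finer than its predecessor. Define
\[
  \Phi(\cC,x)=\sum_{k\geq0}2^{-k}\sum_{P\in\cP_k}
  x(P)\bigl(\lambda_k\ell(P)-\log x(P)\bigr),\qquad
  \Phi_{\cP}(x)=\min_{\cC:\ \cP_0=\cP}\Phi(\cC,x).
\]
The chains form a compact space in the product topology, and the series
converges uniformly. Hence the minimum is attained and $\Phi_{\cP}$ is
continuous.

\begin{lemma}\label{lem:potential}
For every partition $\cP$ of $V$, the following hold.
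\begin{enumerate}
\item[(i)] The function $\Phi_{\cP}$ is concave and nonnegative, and
$\Phi_{\{V\}}\leq\Lambda\,\ell(G)$.
\item[(ii)] If $\err(\cP,x)\geq\eta$, then
$\Phi_{\cP'}(x)\leq\Phi_{\cP}(x)-\eta$ for some partition $\cP'$ with
$|\cP'|\leq2|\cP|$.
\item[(iii)] With $R=Q-Q^{\cP}$, both functions
$-8\sqrt\eta\,\Phi_{\cP}\pm R[\cdot]$ are convex on the convex set
$K_{\cP}=\{x\in\Delta:\err(\cP,x)\leq\eta\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each $\Phi(\cC,\cdot)$ is concave and nonnegative. The chain whose members
all equal $\{V\}$ has value $\Lambda\ell(G)$. This proves (i).

Suppose that a chain $\cC$ has $\delta:=\err(\cP_k,x)\geq\eta_k$ for some
$k$. For each $P\in\cP_k$ choose a set $P^i$ of largest weight, and let $Z$
be the union of the chosen sets, so that $x(Z)=\delta$. Form a chain $\cC'$
by intersecting the parts at all levels $k,k+1,\dots$ with $Z$ and
$V\setminus Z$. By subadditivity, the entropy at each of these levels grows
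by at most
\[
  -\delta\log\delta-(1-\delta)\log(1-\delta)
  \leq\delta\bigl(1+\log(1/\eta_k)\bigr).
\]
The sum $\sum_Px(P)\ell(P)$ grows at no level, and at level $k$ it drops by
at least $\delta$. Therefore
\begin{equation}\label{eq:split}
  \Phi(\cC',x)-\Phi(\cC,x)
  \leq2^{1-k}\delta\bigl(1+\log(1/\eta_k)\bigr)-2^{-k}\lambda_k\delta
  =-2^{-k}\delta.
\end{equation}
Applied with $k=0$ to a minimizing chain, this proves (ii).

For (iii), let $x$ be an interior point of a segment in $K_{\cP}$ with
direction $d$. Then $d_i=0$ whenever $x_i=0$. Let $\cC$ attain
$\Phi_{\cP}(x)$. We have
\[
  \err(\cP_k,x)\leq\eta_k\qquad\text{for all }k\geq0.
\]
For $k=0$ this holds because $x\in K_{\cP}$. For $k\geq1$ it follows from
\eqref{eq:split} and minimality.

Regard $\xi=(d_i/x_i)$ as an element of $L_2(x)$, and matrices as elements
of $L_2(x\otimes x)$. Denote both norms by $\|\cdot\|_x$. Let $\Pi_k$ be the
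conditional expectation with respect to $\cP_k$, and let
$\widehat\Pi_k=\Pi_k\otimes\Pi_k$. Since $\widehat\Pi_k$ fixes $Q^{\cP}$
and $Q^{\cP_k}$, Lemma~\ref{lem:block} yields
\[
  \|R\|_x\leq2\sqrt\eta,\qquad
  \|R-\widehat\Pi_kR\|_x=\|Q-\widehat\Pi_kQ\|_x\leq2\sqrt{\eta_k}.
\]
Hence $R=\sum_{k\geq0}R_k$, where $R_0=\widehat\Pi_0R$,
$R_k=\widehat\Pi_k(R-\widehat\Pi_{k-1}R)$ for $k\geq1$, and
$\|R_k\|_x\leq4\sqrt\eta\,2^{-k}$. Consequently,
\[
  |R[d]|
  =\Bigl|\sum_k\langle R_k,\Pi_k\xi\otimes\Pi_k\xi\rangle_x\Bigr|
  \leq4\sqrt\eta\sum_k2^{-k}\|\Pi_k\xi\|_x^2 .
\]
Now $\|\Pi_k\xi\|_x^2=\sum_{P\in\cP_k}d(P)^2/x(P)$, where parts of weight
zero are omitted. So the last series is the second derivative of
$-\Phi(\cC,x+sd)$ at $s=0$. It follows that
\[
  s\longmapsto-8\sqrt\eta\,\Phi(\cC,x+sd)\pm R[x+sd]
\]
has a nonnegative second derivative at $0$. This function is smooth near
$0$, and it touches the function in (iii) from below at $x$.

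A continuous function of $s$ that is touched from below in this way at
every interior point of an interval is convex. Otherwise, adding a suitable
affine function and a small positive multiple of $s^2$ would create an
interior local maximum, at which the touching function would have both a
local maximum and a positive second derivative.
\end{proof}

\begin{theorem}\label{thm:ldim}
Every graph $G$ satisfies $\vs(G)\geq1-100\,\ell(G)$.
\end{theorem}

\begin{proof}
Take $\eta=1$ and $\cP=\{V\}$. Then $K_{\cP}=\Delta$, and $Q^{\cP}[\cdot]$
is constant on $\Delta$. By Lemma~\ref{lem:potential}, the functions
$\varphi=-8\Phi_{\cP}$ and $\varphi-f$ are convex. Inequality
\eqref{eq:jensen} gives
\[
  U(G)\leq8(6+4\log4)\,\ell(G)\leq100\,\ell(G).\qedhere
\]
\end{proof}

The dependence on $\ell(G)$ is optimal. Let $G_0$ be a single vertex, and
let $G_{m+1}$ consist of two disjoint copies of the join of two copies of
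$G_m$. This is a graph version of the dyadic matrices in~\cite{lvn}. Start
from the uniform vector on $G_{m+1}$, step to the uniform vector on a
random component, and then to that on a random copy of $G_m$ within it. The
first step gains at least $1/4$. By induction,
\begin{equation}\label{eq:sharp}
  U(G_m)\geq\frac m4=\frac18\log_2|V(G_m)|\geq\frac{\ell(G_m)}8 .
\end{equation}
In particular, the largest value of $1-\vs(G)$ over graphs on $n$ vertices
is $\Theta(\log n)$.

No estimate in terms of $\ell(G)$ holds for $\vDC$. Let $G$ be the incidence
graph of a projective plane of order $q$. Closed neighborhoods of distinct
vertices share at most two vertices, so $\ell(G)\leq3$. The matrix $Q$ has
the eigenvalue $1-\sqrt q$ with multiplicity $n/2-1$. If $\Pi$ is the
projector onto its eigenspace, then $E/n^2+\Pi/n$ is feasible in
\eqref{eq:dc}. Hence
\[
  \vDC(G)\leq-\bigl(\tfrac12-o(1)\bigr)\sqrt q,\qquad\text{while}\qquad
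  \vs(G)\geq-299.
\]

We turn to the converse. A \emph{half graph of order $k$} in $G$ consists
of vertices $a_1,\dots,a_k$ and $b_1,\dots,b_k$ such that $Q_{a_ib_j}=1$ if
and only if $i\leq j$. We use the following result of Shelah and
Hodges~\cite[Lemma~6.7.9]{hodges}: for each $k$, the graphs with no half
graph of order $k$ have bounded Littlestone dimension. The next lemma
adapts the known lower bound for the UMD constant of the summation
operator; see~\cite{wenzel}.

\begin{lemma}\label{lem:half}
There are absolute constants $c,C>0$ such that $U(G)\geq c\sqrt m-C$
whenever $G$ contains a half graph of order $2^m$.
\end{lemma}

\begin{proof}
A martingale ending at vertices has $\Ex\sum_tQ[d_t]=1-f(X_0)\geq0$. By
prolongation, every binary martingale therefore has
$\Ex\sum_t|Q[d_t]|\leq2U(G)$. In view of the identity
$u^TQv=2Q[(u+v)/2]-Q[u]/2-Q[v]/2$, two binary martingales $p,r$ with the
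same filtration satisfy
\begin{equation}\label{eq:bilinear}
  \Ex\sum_t\bigl|(p_t-p_{t-1})^TQ(r_t-r_{t-1})\bigr|\leq6U(G).
\end{equation}

Let $k=2^m$ and let $\omega$ be uniform on $\{1,\dots,k\}$. Let
$\omega_1,\dots,\omega_m$ be the binary digits of $\omega-1$, most
significant first. Set
\[
  p_t=\Ex[e_{a_\omega}\mid\omega_1,\dots,\omega_t],\qquad
  y_t=p_t^TQe_{b_\omega}\in[0,1].
\]
Thus $y_t$ is the proportion of indices $i\leq\omega$ in the dyadic block
of level $t$ containing $\omega$, and $2y_{t-1}=y_t+\omega_t$. Together with
$\sum_{t=1}^m(-1)^t(y_t+y_{t-1})=O(1)$, this gives
\[
  \Sigma:=\sum_{t=1}^m(-1)^t(y_t-y_{t-1})
  =-\frac23\sum_{t=1}^m(-1)^t\omega_t+O(1).
\]
Put $r_m=e_{b_\omega}$ if $\Sigma>0$ and $r_m=e_{b_k}$ otherwise, and let
$r_t=\Ex[r_m\mid\omega_1,\dots,\omega_t]$. Since $p_t^TQe_{b_k}=1$ for all
$t$,
\[
  \Ex\Sigma_+=\Ex\sum_t(-1)^t(p_t-p_{t-1})^TQr_m
  =\Ex\sum_t(-1)^t(p_t-p_{t-1})^TQ(r_t-r_{t-1}).
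\]
The left side is of order $\sqrt m$ by the central limit theorem, and the
right side is at most $6U(G)$ by \eqref{eq:bilinear}.
\end{proof}

\begin{theorem}\label{thm:dichotomy}
The function $\vs$ is bounded below on a class of graphs if and only if,
for some $k$, no graph in the class contains a half graph of order $k$.
\end{theorem}

\begin{proof}
Necessity follows from Lemmas~\ref{lem:dual} and~\ref{lem:half}.
Sufficiency follows from Theorem~\ref{thm:ldim} and the result of Shelah
and Hodges.
\end{proof}

\section{Sampling and locality}\label{sec:local}

We next prove \eqref{eq:intro-local}. Lemma~\ref{lem:sampling} turns
decompositions on small faces into a global decomposition with a small
uniform error. Lemma~\ref{lem:stability} shows that such an error is
harmless for a block matrix with few blocks. Theorem~\ref{thm:local} then
cuts a martingale into a bounded number of phases, in each of which
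Lemma~\ref{lem:potential} lets us replace $Q$ by such a matrix. Write
$U_N(G)=1-\vs_N(G)$.

\begin{lemma}\label{lem:sampling}
Let $M\geq1$ be an integer and let $N\geq M^{2M}$. There are convex functions
$g,h$ on $\Delta$ with
\[
  -U_N(G)\leq g\leq0,\qquad |g-h-f|\leq\frac{2+U(G)}M .
\]
\end{lemma}

\begin{proof}
All random vectors in this proof take finitely many values in $\Delta$. For
$0\leq k\leq M$, let $W_k(x)$ be the supremum of $\Ex W(Z)$ over random
vectors $Z$ that have mean $x$ and always have at most $M^{2k}$ nonzero
coordinates. Mixing distributions shows that $W_k$ is concave. By
Lemma~\ref{lem:dual}, $0\leq W_k\leq U_N(G)\leq U(G)$. We claim that, for
$k<M$ and every random vector $X$ with mean $x$,
\begin{equation}\label{eq:sample}
  \Ex(W_k+f)(X)\leq(W_{k+1}+f)(x)+\frac2M .
\end{equation}

Conditionally on $X$, let $Z$ be admissible in the definition of $W_k(X)$.
Let $Y$ be the average of $M$ conditionally independent copies of $Z$, and
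let $Y'$ be the average of $M$ independent copies of $Y$. Then $Y'$ is
admissible for $W_{k+1}(x)$. Since $f$ is quadratic,
\[
  \Ex f(Y)=\Bigl(1-\frac1M\Bigr)\Ex f(X)+\frac1M\Ex f(Z),\qquad
  \Ex f(Y')=\Bigl(1-\frac1M\Bigr)f(x)+\frac1M\Ex f(Y).
\]
Using $0\leq f\leq1$ and the concavity of $W$ and of $W+f$, we obtain
\[
  \Ex W(Z)+\Ex f(X)-\frac1M
  \leq\Ex(W+f)(Y)\leq\Ex(W+f)(Y')
  \leq W_{k+1}(x)+f(x)+\frac1M .
\]
Taking the supremum over $Z$ proves \eqref{eq:sample}.

Let $g=-M^{-1}\sum_{k=0}^{M-1}W_k$. Averaging \eqref{eq:sample} over $k$ and
using $W_M-W_0\leq U(G)$ gives
\[
  \Ex(g-f)(X)\geq(g-f)(x)-\frac{2+U(G)}M .
\]
Thus the convex envelope $h(x)=\inf\{\Ex(g-f)(X):\Ex X=x\}$ has the required
property.
\end{proof}

The next proof uses Moreau envelopes, as in Lasry--Lions
regularization~\cite{ll}, followed by Gaussian smoothing. Its error term
depends neither on $n$ nor on the slopes of $g$ and $h$.

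\begin{lemma}\label{lem:stability}
Let $B$ be a symmetric matrix with entries in $[0,1]$ that is constant on
the blocks of a partition with $k$ parts. Let $0<\theta\leq(2k)^{-3}$.
Suppose that $g,h$ are convex on a convex set $K\subseteq\Delta$ and that
$|g-h-B[\cdot]|\leq\theta$ on $K$. Then every binary martingale in $K$
satisfies
\[
  \Ex\sum_tB[d_t]_+\leq\Ex g(X_T)-g(X_0)+4k^2\theta^{1/3}.
\]
\end{lemma}

\begin{proof}
Replace $K$ by the convex hull of the values of $X_T$. Then $X_0$ lies in
the relative interior of $K$, so $g$ has a subgradient there. After
subtracting one affine function from both $g$ and $h$, we may assume that
$g\geq0=g(X_0)$.

Let $Lx\in\R^k$ list the weights of the parts. Then $\|Lx\|\leq1$ on
$\Delta$, and $B[x]=\bar B[Lx]$ for a symmetric $k\times k$ matrix with
$\|\bar B\|\leq k$. Put $r=\theta^{1/3}\leq1/(2k)$, and for $y\in\R^k$ define
\[
  \Gamma(y)=\inf_{x\in K}\Bigl\{g(x)+\frac{\|y-Lx\|^2}r\Bigr\},\qquad
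  \Gamma_1(y)=\inf_{x\in K}\Bigl\{h(x)+\bar B[Lx]+\frac{\|y-Lx\|^2}r\Bigr\}.
\]
Then $|\Gamma-\Gamma_1|\leq\theta$. The function $\Gamma$ is convex and
nonnegative, and $\Gamma(y)-\|y\|^2/r$ is concave. With $w=Lx-y$,
\[
  \bar B[Lx]-\bar B[y]+\frac{\|w\|^2}r+2k^2r\|y\|^2
  \geq-2k\|y\|\|w\|+\frac{\|w\|^2}{2r}+2k^2r\|y\|^2\geq0 .
\]
The left side is thus a convex quadratic form in $(x,y)$. Adding $h(x)$ and
minimizing over $x$ shows that
\begin{equation}\label{eq:moreau}
  \Gamma_1(y)-\bar B[y]+2k^2r\|y\|^2\quad\text{is convex.}
\end{equation}

Let $\zeta$ be a standard Gaussian vector in $\R^k$, and define the convex
function
\[
  \psi(y)=\Ex\,\Gamma(y+r\zeta)+(2k^2+1)r\|y\|^2 .
\]
The second derivative of $\Ex(\Gamma-\Gamma_1)(y+r\zeta)$ in a unit
direction $u$ is
\[
  r^{-2}\,\Ex\bigl[(\Gamma-\Gamma_1)(y+r\zeta)\,((u^T\zeta)^2-1)\bigr]
  \geq-\frac{2\theta}{r^2}=-2r.
\]
Smoothing preserves convexity and changes a quadratic only by a constant.
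Hence \eqref{eq:moreau} shows that $\psi-\bar B[\cdot]$ is convex. Finally,
the concavity of $\Gamma(y)-\|y\|^2/r$ gives
$\Ex\Gamma(y+r\zeta)\leq\Gamma(y)+kr$. Since $\Gamma(Lx)\leq g(x)$, we have
\[
  0\leq\psi(Lx)\leq g(x)+4k^2r\qquad\text{for }x\in K.
\]
Now apply \eqref{eq:jensen} with $\varphi(x)=\psi(Lx)$.
\end{proof}

\begin{theorem}\label{thm:local}
For all $b\in\R$ and $\varepsilon>0$ there is an integer $N$ such that every
graph $G$ with $\vs_N(G)\geq b$ satisfies
\[
  \vs_N(G)-\varepsilon\leq\vs(G)\leq\vs_N(G).
\]
\end{theorem}

\begin{proof}
The upper bound is part of Lemma~\ref{lem:dual}. By Lemma~\ref{lem:half},
there is a $k_0=k_0(b)$ such that every graph containing a half graph of
order $k_0$ has $\vs<b$. If $N\geq2k_0$ and $\vs_N(G)\geq b$, then $G$
contains no such half graph. Hence $\ell(G)\leq\ell_0$ for a number $\ell_0$
depending only on $b$, and $U(G)\leq100\ell_0$.

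Let $\eta\in(0,1]$ and integers $m,M\geq1$ be parameters to be chosen, with
\[
  \theta:=\frac{2+100\ell_0}M\leq2^{-3(m+1)}.
\]
Put $N=\max\{2k_0,M^{2M}\}$, and take $g,h$ from Lemma~\ref{lem:sampling}. We
estimate the gain of an arbitrary binary martingale $X$.

Along each path we maintain a partition $\cP$, initially $\{V\}$. Whenever
the current point $x$ has $\err(\cP,x)\geq\eta$, we \emph{update} $\cP$ to
the partition $\cP'$ of Lemma~\ref{lem:potential}(ii). Several updates may
occur at the same point. We stop this procedure at the $m$th update or at
the end of the path. Thus $|\cP|\leq2^m$ throughout.

Until then, every step starts at a point $x$ with $\err(\cP,x)<\eta$.
Suppose that it goes to $\{y,z\}$ and that $y$ or $z$ lies outside
$K_{\cP}$. We subdivide the step by first moving to the endpoints of the
segment $[y,z]\cap K_{\cP}$. An endpoint other than $y$ and $z$ has error
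exactly $\eta$ and triggers an update. So each path is lengthened by at most
$m$ steps, and the gain is unchanged. The updates now cut the martingale
into at most $m$ \emph{phases}, followed by a remainder if the $m$th update
occurs. Conditionally on the past, each nonempty phase is a binary
martingale in a fixed set $K_{\cP}$.

Let $\nu$ be the number of updates, and let $D$ be the expected total
decrease of $\Phi_{\cP}(X_t)$ within phases. Concavity gives $D\geq0$. The
value of $\Phi_{\cP}(X_t)$ starts at no more than $\Lambda\ell_0$, stays
nonnegative, and drops by at least $\eta$ at each update. Therefore
\begin{equation}\label{eq:budget}
  D+\eta\,\Ex\nu\leq\Lambda\ell_0 .
\end{equation}
In particular, the remainder occurs with probability at most
$\Lambda\ell_0/(\eta m)$. Its conditional gain is at most $100\ell_0$.

Consider one phase, and set $R=Q-Q^{\cP}$ and
$\Psi=-8\sqrt\eta\,\Phi_{\cP}$. The functions $\Psi$ and $\Psi\pm R[\cdot]$
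are convex on $K_{\cP}$. By \eqref{eq:jensen}, the expected sum of
$R[d_t]_+$ over the phase is at most the expected increase of $\Psi$.
Moreover, $g+\Psi$ and $h+\Psi+R[\cdot]$ are convex on $K_{\cP}$, and their
difference is within $\theta$ of $Q^{\cP}[\cdot]$. By
Lemma~\ref{lem:stability}, the expected sum of $Q^{\cP}[d_t]_+$ is at most
$4^{m+1}\theta^{1/3}$ plus the expected increase of $g+\Psi$.

We add these estimates over the phases, using
$Q[d]_+\leq Q^{\cP}[d]_++R[d]_+$. The increases of $g$ telescope to at most
$U_N(G)$. The expected increases of $\Psi$ sum to $8\sqrt\eta\,D$. Using
\eqref{eq:budget} and taking the supremum over $X$, we conclude that
\[
  U(G)\leq U_N(G)+16\sqrt\eta\,\Lambda\ell_0
  +\frac{100\Lambda\ell_0^2}{\eta m}+m\,4^{m+1}\theta^{1/3}.
\]
Recall that $\Lambda=6+4\log(4/\eta)$. Choose first $\eta$, then $m$, and
then $M$, so that each of the last three terms is at most $\varepsilon/3$.
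These choices depend only on $b$ and $\varepsilon$.
\end{proof}

\begin{corollary}
For fixed $b\in\R$ and $\varepsilon>0$, the number $\max\{\vs(G),b\}$ can be
approximated to within $\varepsilon$ in time polynomial in $n$.
\end{corollary}

\begin{proof}
Take $N$ from Theorem~\ref{thm:local} with accuracy $\varepsilon/2$. Then
$\max\{\vs_N(G),b\}$ is within $\varepsilon/2$ of the required number.
Enumerate the induced subgraphs on at most $N$ vertices, and look up their
values, to accuracy $\varepsilon/2$, in a fixed finite table.
\end{proof}

Locality does not extend to all matrices with entries in $[0,1]$. Divide
the matrix $Q$ of the graph $G_m$ by $m$. By \eqref{eq:sharp}, the result
has $\vs\leq1/m-1/4$. By Theorem~\ref{thm:ldim}, its principal submatrices
of order at most $N$ have $\vs\geq-100(\log_2N)/m$, which tends to zero.

\section{Separation from the theta numbers}\label{sec:separation}

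By locality, \eqref{eq:intro-sep} reduces to a uniform positive bound for
complements of very sparse graphs. We obtain it in Lemma~\ref{lem:sparse}
from a quadratic decomposition whose bound is about zero, by showing that
no martingale comes close to attaining the corresponding gain. Set
$\rho=100/99$.

\begin{lemma}\label{lem:sparse}
Let $H$ be a triangle-free graph in which every vertex set $S$ spans at most
$\rho|S|$ edges. Then its complement $G$ satisfies $\vs(G)>1/220$.
\end{lemma}

\begin{proof}
Let $X$ be a binary martingale with $X_0=x$, prolonged to end at vertices.
If $\max_ix_i<2/3$, we subdivide so that the largest coordinate equals
$2/3$ at the first time $\sigma$ at which it is at least $2/3$.

We first orient $H$ by a standard flow argument; compare~\cite{hakimi}. By
the max-flow min-cut theorem, each edge can share one unit between its ends
so that no vertex receives more than $\rho$. By integrality of flows, this
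fractional orientation is an average of orientations in which each
outdegree $o_j$ is the floor or the ceiling of its fractional value. The
function $\max\{1,\cdot\}$ is affine between consecutive integers, so one of
these orientations has $\sum_jx_j\max\{1,o_j\}\leq\rho$. Give each vertex of
outdegree zero an arc to a new pendant vertex, whose coordinate is always
zero. Now every original vertex has $o_j\geq1$, and $\sum_jx_jo_j\leq\rho$.

Let $C_u$ be the set of in-neighbors of $u$, and for a vector $d$ put
$\widehat d_u=d(C_u)$. We have $Q=E-A_H$, where $A_H$ is the adjacency matrix
of $H$. For $e^Td=0$, this gives
\[
  Q[d]=-2d^T\widehat d
  =\tfrac12\|d-\widehat d\|^2-\tfrac12\|d+\widehat d\|^2 .
\]
Both squared norms are at least
$\gamma(d):=\sum_u(|d_u|-|\widehat d_u|)^2$, so
$2Q[d]_+\leq\|d-\widehat d\|^2-\gamma(d)$. Also
$\|e_j-\widehat{e_j}\|^2=1+o_j$. By orthogonality of increments,
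\begin{equation}\label{eq:loss}
  \Ex\sum_tQ[d_t]_+\leq\frac{1+\rho-J}2,\qquad
  J:=\|x-\widehat x\|^2+\Ex\sum_t\gamma(d_t).
\end{equation}
We claim that $J>1/52$. If $x_v\geq2/3$ for some $v$, then
$\widehat x_v\leq1/3$ and $J\geq1/9$.

Otherwise, condition on the past at time $\sigma$ and write $z=X_\sigma$.
Let $z_v=2/3$, and choose an arc $v\to w$. Since $v\in C_w$, the number
$\beta=1-z(C_w)$ lies in $[0,1/3]$. The sets $C_w$, $C_v$ and $\{w\}$ are
disjoint because there are no triangles. Hence $z(C_v)+z_w\leq\beta$. For
any set $C$, the martingale $X_t(C)$ ends in $\{0,1\}$, so
$\Ex\sum_{t>\sigma}d_t(C)^2=z(C)(1-z(C))$. It follows that
\begin{align*}
  \Ex\sum_{t>\sigma}\bigl((d_t)_v^2+d_t(C_w)^2\bigr)
  &=\tfrac29+\beta-\beta^2=:s_1^2,\\
  \Ex\sum_{t>\sigma}\bigl(d_t(C_v)^2+(d_t)_w^2\bigr)
  &\leq\beta-\tfrac12\beta^2=:s_2^2,
\end{align*}
with $s_1,s_2\geq0$. Here $s_1^2-s_2^2\geq1/6$ and
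$s_1+s_2\leq2/3+\sqrt{5/18}<6/5$. Keeping only the terms $u=v$ and $u=w$ of
$\gamma$ and using the triangle inequality in $L_2$, we obtain
\[
  \Ex\sum_{t>\sigma}\gamma(d_t)\geq(s_1-s_2)^2
  \geq\Bigl(\frac5{36}\Bigr)^2>\frac1{52}.
\]
This proves the claim. Lemma~\ref{lem:dual} and \eqref{eq:loss} now give
$\vs(G)\geq\frac1{104}-\frac1{198}>\frac1{220}$.
\end{proof}

For the theta numbers we use the usual eigenvalue bound. If $G$ is the
complement of a graph $H$ of average degree $\bar d$, and
$A_H+\mu I\succeq0$ with $\mu>0$, then $(A_H+\mu I)/(n\mu)$ is nonnegative
and feasible in \eqref{eq:theta}. Thus
\begin{equation}\label{eq:hoffman}
  \vartheta'(G)\geq1+\bar d/\mu .
\end{equation}
If $H$ is the random graph $G(n,p)$ with $np\geq\log n$, then
$\|A_H-\Ex A_H\|=O(\sqrt{np})$ with probability tending to
one~\cite[Theorem~5.2]{lr}. Since $\Ex A_H\succeq-pI$, one may then take
$\mu=O(\sqrt{np})$.

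\begin{theorem}\label{thm:separation}
There is a constant $c>0$ such that, for every sufficiently large $n$, some
graph $G$ on $n$ vertices satisfies
\[
  \alpha(G)=2,\qquad \vs(G)\geq\frac1{250},\qquad
  \vartheta(G)\geq\vartheta'(G)\geq c\,n^{1/200}.
\]
Moreover, $\vs(G)\geq1/250$ whenever the girth of the complement of $G$
exceeds an absolute constant.
\end{theorem}

\begin{proof}
Take $N$ from Theorem~\ref{thm:local} with $b=1/220$ and
$\varepsilon=1/220-1/250$. If the complement of $G$ has girth greater than
$N$, its subgraphs on at most $N$ vertices are forests. Hence
$\vs_N(G)\geq b$ by Lemma~\ref{lem:sparse}, which proves the last assertion.

Let $H_0=G(n,p)$ with $p=n^{-1/\rho}$, so that $np=n^{1/100}$. For fixed
$s$, the expected number of sets of $s$ vertices spanning more than $\rho s$
edges is
\[
  O\bigl(n^sp^{\lfloor\rho s\rfloor+1}\bigr)=o(1).
\]
For large $n$ we can therefore fix an outcome with no such set for any
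$s\leq\max\{N,5\}$, with average degree at least $np/2$, and with least
eigenvalue at least $-O(\sqrt{np})$.

Two triangles with a common vertex would give five edges on four vertices
or six edges on five. So the triangles of $H_0$ are vertex-disjoint. Delete
one edge from each to obtain a triangle-free graph $H$, and let $G$ be its
complement. Then $\alpha(G)=2$. The deleted edges form a matching, so the
average degree and the least eigenvalue each change by at most one. By
\eqref{eq:hoffman}, $\vartheta'(G)\geq c\sqrt{np}=cn^{1/200}$. On the other
hand, Lemma~\ref{lem:sparse} applies to every $H[S]$ with $|S|\leq N$. Thus
$\vs_N(G)\geq b$, and Theorem~\ref{thm:local} gives $\vs(G)\geq1/250$.
\end{proof}

We close with an explicit decomposition for a rescaled objective. For every
$\tau>0$, the uniform vector on a maximum stable set shows that
$\vQ(I+\tau A)\leq1/\alpha(G)$. Positive lower bounds for this program
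therefore also bound $\alpha(G)$. Here the plain entropy suffices as a
convexifier, as in the theory of relative smoothness~\cite{bbt}.

\begin{theorem}\label{thm:random}
There is a sequence $\tau=\tau_n=\Theta(1/\log^2n)$ such that, with
probability tending to one, the adjacency matrix $A$ of $G(n,1/2)$ satisfies
\[
  \vs(I+\tau A)\geq\frac\tau4,\qquad \vDNN(I+\tau A)=O(n^{-1/2}).
\]
\end{theorem}

\begin{proof}
Set $m=\lceil2^{12}\log^3n\rceil$ and $\tau=1/(8\sqrt{m\log n})\leq1$. The
second estimate follows from $\vDNN(I+\tau A)\leq\vDNN(I+A)$ and
\eqref{eq:hoffman}.

The matrix $R=2A-E+I$ has zero diagonal and independent random signs above
it. For $|S|=s$, Hoeffding's inequality on a $1/4$-net of the unit sphere
gives $\Pr(\|R_{SS}\|>t)\leq2\cdot9^s\exp(-t^2/16)$. By a union bound, we may
assume that
\[
  \|R_{SS}\|\leq\sqrt{32|S|\log n}\qquad\text{for all }S\subseteq V.
\]
Consider the polytope $\{w:0\leq w\leq e/m,\ e^Tw\leq1\}$. Its vertices are
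$1/m$ times the indicator vectors of sets of size at most $m$. The function
$\|\Diag(w)^{1/2}R\Diag(w')^{1/2}\|^2$ is convex in each of $w$ and $w'$,
being the largest eigenvalue of a matrix linear in that variable. At two
vertices it is at most $64m\log n/m^2=(\tau m)^{-2}$. The same bound
therefore holds throughout the polytope.

For $x\in\Delta$ with $x>0$, take $w_i=w'_i=\min\{x_i,1/m\}$. Then
\[
  \tau|R[d]|\leq\frac1m\sum_i\frac{d_i^2}{w_i}
  \leq\|d\|^2+\frac1m\sum_i\frac{d_i^2}{x_i}\qquad\text{for all }d\in\R^n.
\]
Since $I+\tau A=(1-\tau/2)I+(\tau/2)(E+R)$, it follows that
\begin{equation}\label{eq:entropy}
  (I+\tau A)[d]\geq\frac\tau2(e^Td)^2-\frac1{2m}\sum_i\frac{d_i^2}{x_i}.
\end{equation}
Let $h(x)=m^{-1}\sum_ix_i\log x_i$ and $g=(I+\tau A)[\cdot]+h$. Then $h$ is
convex with $\max_\Delta h=0$, and $g$ is convex by \eqref{eq:entropy}.
Taking $d=x$ in \eqref{eq:entropy} and using $\tau m\geq8\log n$, we find
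\[
  \min_\Delta g\geq\frac\tau2-\frac{1/2+\log n}m\geq\frac\tau4 .\qedhere
\]
\end{proof}

On these graphs, every fixed level of the sum-of-squares hierarchy for the
stable set problem gives only the bound $n^{1/2-o(1)}$~\cite{barak}. We do
not claim that the convexity of $g$ can be certified in polynomial time.

\section{Conclusions}\label{sec:con}

The domination of D.C. bounds by the theta numbers is a property of
quadratic decompositions. With arbitrary convex components, the error is at
most linear in the Littlestone dimension, and it stays bounded exactly in
the absence of large half graphs. The bound is also local, which allows it
to exceed $1/\vartheta'(G)$ by a polynomial factor.

The constant $N$ in Theorem~\ref{thm:local} is far too large for
computation, and we have not optimized the exponent $1/200$. It remains
open to determine the largest order of $\vs(G)\vartheta(G)$, and to find a
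small graph for which this product exceeds one.

\end{document}
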